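# Distributed Parameter Estimation Beyond Separable Estimability: A Rate Gap and an Exact Min-Cut Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how fast sensors can learn a static parameter by exchanging their running estimates through subtractively dithered quantizers and randomly failing links. Memory and local processing are unrestricted. The observations may be dependent across sensors, and follow a smooth, centrally identifiable model with nonsingular Fisher information, either Gaussian or finite with positive probabilities. Only two rates occur. The optimal worst-case mean-square error at time $i$ has order $1/i$ if a differential form of separable estimability holds at every parameter value, and order $i^{-2/3}$ otherwise. For the correlation between two Gaussian sensors, the paper finds the optimal constant on every network that is connected on average. The error is $(3\Delta/(4\pi\mu i))^{2/3}$, where $\Delta$ is the quantization step and $\mu$ is the minimum cut between the two sensors in the mean graph. The algorithms approaching this constant use a shared seed and the past channel states of the network. If the dither values are not used, the slow rate becomes $(i\ln i)^{-1/2}$, provided the condition fails at a point with no coordinate on the quantizer lattice.

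## I. Introduction

### A. Background and Motivation

The paper concerns the limits of *consensus + innovations* estimation, in which each sensor repeatedly combines its observations with the quantized states of its neighbors. Kar, Moura, and Ramanan [1] based the nonlinear theory on *separable estimability*. This condition asks for local statistics $g_n$ such that
$$h(\theta)=\frac1N\sum_{n=1}^N\mathbb E_\theta[g_n(z_n)]$$
is continuous and invertible. They show that it amounts to centralized observability for signals in additive noise, and they present it as a minimal requirement.

The model in [1] allows dependence across sensors, but $h$ involves only the marginal laws. A parameter can be invisible in the marginals and still be easy to estimate centrally. Examples are the correlation of a field between two sites and the phase shift of a random signal between two antennas. Three questions follow:

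1. *Necessity*: can sensors that exchange only estimates learn such a parameter?
2. *Rate*: how fast can any such algorithm be?
3. *Network*: how does the best performance depend on the quantizer and the topology?

**Results.** For the regular models specified in Section II, separable estimability is unnecessary for consistency. Its differential form is necessary and sufficient for the rate $1/i$, and when that form fails the optimal rate is $i^{-2/3}$ (Theorem 4). The exponent $2/3$ also limits algorithms that exchange auxiliary variables, if those variables converge as fast as the estimates (Theorem 3). For the Gaussian correlation problem, Theorem 5 gives the exact constant.

The exponent has a simple source. An estimate that stays within $\delta$ of the truth pushes only about $\delta/\Delta$ nats per step through a dithered quantizer. Learning a correlation to accuracy $\delta$ takes about $\delta^{-2}$ nats. An accurate network therefore has little capacity left with which to improve, and the two effects balance at $i\delta\asymp\delta^{-2}$.

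**Brief comment on the literature.** Later work on consensus + innovations obtained asymptotic efficiency [2] and tolerance of heavy-tailed link noise [3], with observability still imposed through the marginals.

Estimation from dependent sources under a prescribed bit budget is surveyed in [4]. The closest work is by Hadar, Liu, Polyanskiy, and Shayevitz [5]. They prove that two parties exchanging $k$ nats can estimate a correlation with minimax risk $(1+o(1))/(2k)$, and no better. Covariance matrices are treated in [6]. Lemma 9 below is an infinitesimal form of the main inequality of [5], and it borrows their use of common randomness. We also use the estimator of [7] and the random network coding argument of [8]–[10].

Lower bounds for noisy networks, such as [11], [12], fix the capacities or the powers in advance. Here the capacity is set by the estimation error itself. A related feedback slows learning by Bayesian agents who observe noisy actions [13], but there the agents' behavior is prescribed. To our knowledge, the rate gap and the min-cut law are new.

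Section II states the results. Section III proves the lower bounds, and Section IV constructs matching algorithms. Section V treats non-subtractive dither, and Section VI concludes. The lemmas are proved in the appendices.

### B. Notation

**Preliminaries.** Entropy $H$ and mutual information $I$ are in nats, and $H_b$ is the binary entropy function. Set $\kappa=\pi/\sqrt3$. The vectors $\mathbf e_j$ form the standard basis, and $z^t=(z(0),\dots,z(t-1))$. Positive constants $c,C$ may change from line to line. They do not depend on time or on $\theta$.

**Dithered quantization.** The quantizer $q$ rounds each component to the nearest multiple of $\Delta$. For a scalar input $x$ and an independent dither $\nu$, uniform on $[-\Delta/2,\Delta/2)$, the pair $(q(x+\nu),\nu)$ locates $x$ between two consecutive *thresholds* $(k+\frac12)\Delta-\nu$, $k\in\mathbb Z$. The error $q(x+\nu)-\nu-x$ is independent of the input, with mean zero and variance $\Delta^2/12$.

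**Van Trees inequality** [14]. Consider a segment $\theta_s=\bar\theta+sv$, $|s|\le\delta$, $\|v\|=1$, in one of the models below. Give $s$ the prior $\lambda(s)=\delta^{-1}\cos^2(\pi s/2\delta)$. Let $\mathcal V$ be generated by a statistic of $z^t$ and of parameter-free randomness. Every $\mathcal V$-measurable $\hat s$ satisfies
$$\mathbb E(\hat s-s)^2\ge\frac1{\pi^2/\delta^2+\int J_s\,\lambda(s)\,ds},\qquad J_s=\mathbb E_{\theta_s}\Big[\Big(\mathbb E_{\theta_s}\Big[\sum_{i<t}\partial_s\ln p_{\theta_s}(z(i))\,\Big|\,\mathcal V\Big]\Big)^2\Big].\tag{1}$$

## II. Distributed Estimation by Exchanging Estimates

### A. Problem Formulation

There are $N\ge2$ sensors. The parameter set $\mathcal U\subset\mathbb R^M$ is compact and convex, with nonempty interior. The following assumptions hold throughout.

**(A.1) Regular model.** The observations $z(i)=(z_1(i),\dots,z_N(i))$ are i.i.d. with density $p_\theta$, of one of two types:

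- (F) each $z_n$ has a finite alphabet, and $p_\theta>0$ on the product of the alphabets;
- (G) $z$ is Gaussian with mean $\bar z_\theta$ and covariance $\Sigma_\theta\succ0$, and each $z_n$ is a block of its coordinates.

The map $\theta\mapsto p_\theta$ in (F), or $\theta\mapsto(\bar z_\theta,\Sigma_\theta)$ in (G), is $C^2$ near $\mathcal U$. On $\mathcal U$ it is one-to-one and has injective derivative.

**(A.2) Link failures.** The undirected communication graphs are i.i.d. in time. Link $\{n,l\}$ is active with probability $a_{nl}$, and the links with $a_{nl}>0$ form a connected graph. Failures at the same time may be dependent.

**(A.3) Quantized communication.** At time $i$, sensor $l$ forms one message $m_l(i)\in\mathbb R^d$. Sensor $n$ receives the symbol $y_{nl}(i)=q(m_l(i)+\nu_{nl}(i))$ if the link is active, and a null symbol otherwise. All dither components are i.i.d. uniform. The observations, graphs, dithers, and a random seed are mutually independent.

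Let $\Xi_i$ consist of the seed and all graphs and dithers before time $i$.

**Definition 1 (Algorithms).** An *algorithm* specifies $m_n(i)$ and an estimate $x_n(i)\in\mathbb R^M$ as measurable functions of $z_n^i$, $\Xi_i$, and the symbols received by $n$ before time $i$. It is *local* if sensor $n$ uses, from $\Xi_i$, only the activity and dithers of its incoming links. Its risk and message spread are
$$R(i)=\max_n\sup_{\theta\in\mathcal U}\mathbb E_\theta\|x_n(i)-\theta\|^2,\qquad \sigma^2(i)=\max_n\sup_{\theta\in\mathcal U}\mathbb E_\theta\|m_n(i)-\mathbb E_\theta m_n(i)\|^2 .$$
It is an *estimate-exchange* algorithm if $m_n(i)=x_n(i)$ and $R(i)<\infty$ for all $n,i$.

The algorithms $\mathcal{LU}$ and $\mathcal{NU}$ of [1] send $x_n(i)$, and $\mathcal{NLU}$ sends $h(x_n(i))$. As in [1], a message is independent of the dither applied to it.

**Definition 2 (Marginal Grammian).** Let $G(\theta)=\sum_n\mathcal I_n(\theta)$, where $\mathcal I_n(\theta)$ is the Fisher information matrix of $z_n$ alone.

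For linear observations in white Gaussian noise, $G$ is proportional to the observability Grammian of [1]. In general, $G(\theta)$ is invertible exactly when some bounded statistics $g_n$ give $h$ an injective derivative at $\theta$. Indeed, along a null vector of $G(\theta)$ every marginal has derivative zero. For the converse, use the letter indicators of Section IV-A. Invertibility of $G$ is thus the differential form of separable estimability.

### B. Discussion and Main Results

**Theorem 3 (Accuracy versus message spread).** Suppose $G(\theta_0)$ is singular for some $\theta_0\in\mathcal U$. There is $c>0$, depending only on the model, $N$, $d$, and $\Delta$, such that every algorithm satisfies
$$R(t)\ge\frac{c}{\sqrt t+\sum_{i<t}\sigma(i)},\qquad t\ge1.\tag{2}$$
In particular, if $\sigma(i)$ is always finite and both $R(i)$ and $\sigma^2(i)$ are $O(i^{-\gamma})$, then $\gamma\le2/3$.

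**Theorem 4 (Rate gap).** Let $\gamma=1$ if $G$ is invertible throughout $\mathcal U$, and let $\gamma=2/3$ otherwise. Then
$$0<\inf\ \limsup_{i\to\infty}\ i^{\gamma}R(i)<\infty,$$
where the infimum is over estimate-exchange algorithms. The rate is attained by a local algorithm that also converges a.s. to the true parameter.

For the exact constant, consider the *correlation model*. Each $z_n$ is a standard normal scalar. Sensors 1 and 2 have correlation $\theta\in[-\theta_{\max},\theta_{\max}]$, where $0<\theta_{\max}<1$, and the other sensors observe independent noise. Define
$$\mu=\min_{S:\ 1\in S,\ 2\notin S}\ \sum_{n\in S,\ l\notin S}a_{nl}.$$

**Theorem 5 (Min-cut law).** In the correlation model,
$$\inf\ \limsup_{i\to\infty}\ i^{2/3}R(i)=\Big(\frac{3\Delta}{4\pi\mu}\Big)^{2/3},\tag{3}$$
where the infimum is over all estimate-exchange algorithms, local or not.

**Remark 6.**

(i) The correlation model is not separably estimable, since its marginals do not depend on $\theta$. It is nevertheless consistently estimable by exchanging estimates.

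(ii) Give every sensor in that model the mean $\theta^3$. The model becomes separably estimable, with $h(\theta)=\theta^3$, and its centralized risk is $O(1/i)$. But $G(0)=0$. Hence no refinement of the algorithms in [1], with messages converging as fast as the estimates, attains the centralized worst-case rate on all separably estimable models.

(iii) If all links have probability $a$, then $\mu=a$ on a path, $2a$ on a ring, and $(N-1)a$ on the complete graph. The distance between the two sensors does not enter (3).

## III. Lower Bounds

### A. Information Carried by the Links

**Lemma 7 (Entropy of a dithered symbol).** Let $X$ be a scalar with distribution function $F$ and finite variance, independent of $\nu$. Put $\kappa_F=\int H_b(F(u))\,du$. Then
$$H(q(X+\nu)\mid\nu)\le\kappa_F/\Delta\le\kappa\sqrt{\operatorname{Var}X}/\Delta .$$
The first inequality is an equality if $X$ lies in an interval shorter than $\Delta$. There are finitely supported laws with mean 0, variance 1, and $\kappa_F$ arbitrarily close to $\kappa$.

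The second inequality is the known extremal property of the logistic law [15]. For the capacity of the uniform-noise channel at a given power, see [16].

Fix a set $E$ of directed links, and let $\Pi_t$ list the symbols on $E$ before time $t$. Apply the chain rule, and then apply Lemma 7 to each component conditionally on $(\Pi_i,\Xi_i)$. The time-$i$ graph and dithers are independent of the past. So Jensen's inequality gives, for any functions $\hat m_l(i)$ of $(\Pi_i,\Xi_i)$,
$$I_\theta(z^t;\Pi_t\mid\Xi_t)\le H_\theta(\Pi_t\mid\Xi_t)\le\frac{\kappa\sqrt d}{\Delta}\sum_{i<t}\sum_{(n,l)\in E}a_{nl}\big(\mathbb E_\theta\|m_l(i)-\hat m_l(i)\|^2\big)^{1/2}.\tag{4}$$

**Definition 8 (Hidden function).** Let $S$ be a set of sensors. A function $u(z)$ is *hidden across $S$* under $p_\theta$ if $z\sim p_\theta$ can be built from independent variables $W,\xi,\xi'$, with $\xi,\xi'$ standard normal scalars, so that

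- $z_S$ is a function of $(W,\xi)$,
- $z_{S^c}$ is a function of $(W,\xi')$, and
- $u(z)=\mathbb E[\xi\xi'\mid z]$.

**Lemma 9.** Let $u$ be hidden across $S$, and let $E$ contain all links between $S$ and $S^c$, in both directions. For any sensor $n$,
$$\mathbb E_\theta\Big[\Big(\mathbb E_\theta\Big[\sum_{i<t}u(z(i))\,\Big|\,\Pi_t,\Xi_t,z_n^t\Big]\Big)^2\Big]\le2I_\theta(z^t;\Pi_t\mid\Xi_t).$$
This remains true if the dithers are deleted from $\Xi$, both here and in Definition 1.

**Lemma 10.**

(a) In type (G), let coordinate $j$ belong to a sensor in $S$ and coordinate $k$ to a sensor in $S^c$. If $0<\eta\le\lambda_{\min}(\Sigma_\theta)$, then $\eta\,\partial_j\partial_kp_\theta/p_\theta$ is hidden across $S$. The derivatives here are with respect to $z$.

(b) In either type, suppose $G(\theta_0)v=0$. There are finitely many constants $\gamma_j$ such that, for every $\theta\in\mathcal U$,
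$$\partial_v\ln p_\theta=\sum_j\gamma_ju_{j,\theta}+w_\theta .$$
Each $u_{j,\theta}$ is hidden under $p_\theta$ across some set, $\mathbb E_\theta w_\theta=0$, and $\mathbb E_\theta w_\theta^2\le C\|\theta-\theta_0\|^2$.

### B. Proof of Theorem 3 and of the Lower Bounds in Theorem 4

Let $v$ be a unit null vector of $G(\theta_0)$. Let $\mathcal U$ contain the ball with center $\theta_1$ and radius $\rho$, and put $\tau=t^{-1/4}$. By convexity, $\mathcal U$ contains the segment with center $\theta_0+\tau(\theta_1-\theta_0)$, direction $v$, and half-length $\delta=\rho\tau$. All its points are within $C\tau$ of $\theta_0$.

Let $E$ contain every link. Then $x_n(t)$ is measurable with respect to $\mathcal V=\sigma(\Pi_t,\Xi_t,z_n^t)$. Lemmas 9 and 10(b) give
$$J_s\le C\big(t\tau^2+I_{\theta_s}(z^t;\Pi_t\mid\Xi_t)\big).$$
Both $t\tau^2$ and $\delta^{-2}$ have order $\sqrt t$. Projecting $x_n(t)$ on the segment and using (1) yields
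$$R(t)\ge\frac{c}{\sqrt t+\sup_sI_{\theta_s}(z^t;\Pi_t\mid\Xi_t)}.\tag{5}$$
Now (4), with $\hat m_l(i)=\mathbb E_\theta m_l(i)$, proves (2). The last claim of Theorem 3 follows by substitution.

For an estimate-exchange algorithm, $\sigma^2(i)\le R(i)$. If $R(i)\le Vi^{-2/3}$ for all large $i$, then (2) forces $\frac32V^{3/2}\ge c$. This is the lower bound for $\gamma=2/3$. For $\gamma=1$, use (1) on a fixed segment, where $J_s\le Ct$. ∎

### C. Proof of the Lower Bound in Theorem 5

Assume $V=\limsup i^{2/3}R(i)<\infty$. Let $S$ be a minimum cut, and let $E$ consist of the links across it in both directions. Give $\theta$ the prior $\lambda$ on $[-\delta,\delta]$, where $\delta\le\theta_{\max}$. Expectations in this subsection include the prior. Define
$$\hat\theta_i=\mathbb E[\theta\mid\Pi_i,\Xi_i],\qquad P_i=\mathbb E(\theta-\hat\theta_i)^2,$$
$$b_i^2=\max_l\mathbb E(x_l(i)-\hat\theta_i)^2,\qquad r_i=\max_l\big|\mathbb E[(x_l(i)-\hat\theta_i)(\theta-\hat\theta_i)]\big|.$$
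The maxima run over endpoints of cut links of positive probability. Expanding $\mathbb E(x_l(i)-\theta)^2$ gives
$$b_i^2\le R(i)-P_i+2r_i.\tag{6}$$
We show that $r_i$ is negligible. The risk must then cover both the remaining uncertainty $P_i$ and the signaling power $b_i^2$.

**(I) Information across the cut.** The score is $\partial_1\partial_2p_\theta/p_\theta$, and $\lambda_{\min}(\Sigma_\theta)\ge1-\delta$. By Lemmas 9 and 10(a), the Fisher information of $(\Pi_t,\Xi_t)$ is at most $2(1-\delta)^{-2}I_\theta(z^t;\Pi_t\mid\Xi_t)$. Use (4) with $\hat m_l(i)=\hat\theta_i$ and $\sum_Ea_{nl}=2\mu$, and average over the prior. Then (1) gives
$$1\le P_t\Big(\frac{\pi^2}{\delta^2}+K\sum_{i<t}b_i\Big),\qquad K=\frac{4\kappa\mu}{\Delta(1-\delta)^2}.\tag{7}$$

**(II) The cross term.** For a cut link with $a_{nl}>0$, put
$$Y_i=a_{nl}^{-1}\,\mathbf 1\{\text{the link is active at time }i\}\,\big(y_{nl}(i)-\nu_{nl}(i)-\hat\theta_i\big).$$
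This is a function of $(\Pi_{i+1},\Xi_{i+1})$. Its mean, given $\theta$ and everything before time $i$, is $x_l(i)-\hat\theta_i$. Also $\mathbb EY_i^2\le C$, because $R$ is bounded.

The average of $Y_i+\hat\theta_i$ over $t/2\le i<t$ differs from the average of $x_l(i)$ by an average of martingale differences. Using it as an estimator shows that
$$\sqrt{P_t}\le\max_{t/2\le i<t}\sqrt{R(i)}+O(t^{-1/2})=O(t^{-1/3}).$$
Next,
$$\mathbb E[(x_l(i)-\hat\theta_i)(\theta-\hat\theta_i)]=\mathbb E[Y_i(\theta-\hat\theta_i)]=\mathbb E[Y_i(\hat\theta_{i+1}-\hat\theta_i)].$$
Cauchy–Schwarz gives $r_i^2\le C(P_i-P_{i+1})$. By Hölder's inequality and telescoping,
$$\sum_{t\le i<2t}\sqrt{r_i}\le t^{3/4}(CP_t)^{1/4}=O(t^{7/12}).$$
Summing over dyadic intervals, $\sum_{i<t}\sqrt{r_i}=o(t^{2/3})$.

**(III) Balance.** Let $P=\liminf i^{2/3}P_i$, which is finite by (II). By (6) and (II),
$$\limsup_{t\to\infty}\ t^{-2/3}\sum_{i<t}b_i\le\tfrac32\sqrt{(V-P)_+}.$$
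Take limits in (7) along a subsequence attaining $P$:
$$1\le\tfrac32KP\sqrt{(V-P)_+}\le KV^{3/2}/\sqrt3 .$$
The last step maximizes over $P$, at $P=2V/3$. Letting $\delta\to0$ gives
$$V^{3/2}\ge\frac{\sqrt3\,\Delta}{4\kappa\mu}=\frac{3\Delta}{4\pi\mu}.\qquad∎$$

## IV. Algorithms Attaining the Bounds

Time is divided into epochs. During an epoch, sensor $n$ holds a fixed *baseline* $\bar x_n\in\mathcal U$ and communicates by perturbing its estimate around it. Each construction starts at a sufficiently late epoch. Until then, all estimates equal a fixed point of $\mathcal U$.

### A. A Local Algorithm: Proof of the Upper Bounds in Theorem 4

**Lemma 11 (Broadcast with small amplitude).** There are $c,C>0$ such that the following holds whenever $0<\alpha\le\Delta$ and $T\alpha\ge C$. Let each sensor hold an arbitrary baseline, unknown to the others, and a string of at most $cT\alpha$ bits. A local procedure with $\|x_n(i)-\bar x_n\|\le\alpha$ delivers all strings to all sensors in $T$ steps, except with probability $Ce^{-cT\alpha}$.

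**Reduction to type (F).** In type (G), quantize each observed coordinate at the thresholds 0 and 1. The law of a quantized coordinate determines its mean and variance smoothly. Given these, the probability that coordinates $j$ and $k$ are both negative has positive derivative in $\Sigma_{jk}$, equal to their joint density at the origin. So the quantized law determines the Gaussian parameters smoothly, and the same holds for each sensor's marginal. The quantized model therefore satisfies (A.1), and the kernel of $G(\theta)$ is unchanged.

In type (F), (A.1) and compactness give $\|p_\theta-p_{\theta'}\|\ge c\|\theta-\theta'\|$ on $\mathcal U$. Hence, for any empirical law $\hat p$, a minimizer $\tilde\theta$ of $\|p_{\theta'}-\hat p\|$ over $\theta'\in\mathcal U$ satisfies
$$\|\tilde\theta-\theta\|\le C\|\hat p-p_\theta\|.\tag{8}$$
Use the epochs $T\le i<2T$, with $T=2^k$.

**The rate $i^{-2/3}$.** Apply Lemma 11 with $\alpha=T^{-1/3}$ to broadcast each sensor's first $\lfloor cT^{2/3}\rfloor$ observations. Each sensor takes the resulting $\tilde\theta$ as its next baseline. By (8) and the boundedness of $\mathcal U$, its mean-square error is at most $CT^{-2/3}+Ce^{-cT^{2/3}}$. The squared perturbation has the same order, so $R(i)=O(i^{-2/3})$.

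**The rate $1/i$.** Suppose $G$ is invertible on $\mathcal U$, and let $h(\theta)$ stack the marginal laws. Its derivative is injective everywhere. So there is $\rho>0$ such that $\|h(\theta)-h(\theta')\|\ge c\|\theta-\theta'\|$ whenever $\|\theta-\theta'\|\le2\rho$.

Take $\alpha=T^{-1/2}$. Each sensor broadcasts its first $\lfloor c\sqrt T\rfloor$ observations. It also broadcasts the letter counts of its first $T$ observations, which take $O(\ln T)$ bits and give the empirical marginals $\hat h$.

By (8) and Hoeffding's inequality, $\|\tilde\theta-\theta\|\le\rho$ except with probability $Ce^{-c\sqrt T}$. The next baseline minimizes $\|h(\cdot)-\hat h\|$ over the points of $\mathcal U$ within $\rho$ of $\tilde\theta$. Outside the failure events, its error is at most $C\|\hat h-h(\theta)\|$. Thus $R(i)=O(1/i)$.

In both cases, the mean-square errors of the baselines are summable over epochs and the amplitudes vanish. This gives a.s. convergence. ∎

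### B. A Network Code: Proof of the Upper Bound in Theorem 5

To approach (3), the network must fill the minimum cut in both directions at once. Fix $\epsilon\in(0,1)$ and $\alpha_0>0$. By Lemma 7, choose a finitely supported law $F$ with mean 0, variance 1, and $\kappa_F>(1-\epsilon)\kappa$.

Epoch $k$ is now $k^6\le i<(k+1)^6$. Its *data phase* has $k$ blocks of $6k^4$ steps each. The remaining steps, at least $15k^4$ of them, form its *control phase*. Put
$$\alpha_k=\alpha_0k^{-2},\qquad\Gamma_k=6(1-\epsilon)\kappa\mu\alpha_0k^2/\Delta .$$

**Lemma 12 (Two-way transmission at the min-cut rate).** Before the data phase, let sensors 1 and 2 each hold a report from a set of size at most $e^{(k-N-1)\Gamma_k}$. For large $k$, there is a procedure for this phase with two properties.

1. At each step, $x_n(i)=\bar x_n+\alpha_kX$, where $X\sim F$ is independent of $\bar x_n$.
2. If all baselines agree, sensors 1 and 2 decode each other's reports, except with probability $Ce^{-ck^2}$.

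**(I) Reports.** We use the estimator of [7]. Let $\beta_B$ be the expected maximum of $B$ independent standard normal variables. Since $\beta_B^2\sim2\ln B$, we can fix $B$ with $\beta_B^2\ge2(1-\epsilon)\ln B$.

Split the observation times into consecutive groups of size $B$, assigned alternately to sensors 1 and 2. In epoch $k$, each of the two reports the position of its largest observation in each of its next
$$n_k=\lfloor(k-N-1)\Gamma_k/\ln B\rfloor$$
groups. Only $O(k^4)$ observations are used through epoch $k$, so they are available when it starts.

If sensor 1 reports position $i^*$, then $z_2(i^*)/\beta_B$ is unbiased for $\theta$. Its variance is
$$\frac{1-\theta^2+\theta^2\operatorname{Var}z_1(i^*)}{\beta_B^2}\le\beta_B^{-2},$$
because a maximum of independent standard normals has variance at most 1, by the Gaussian Poincaré inequality. The same holds with the sensors exchanged.

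Each of the two sensors averages these estimates over epochs $j\in[\sqrt k,k]$. Computed with the correct reports, the two averages are independent, and their mean has variance at most
$$\frac1{2\beta_B^2\sum_{\sqrt k\le j\le k}n_j}\le\frac{(1+o(1))\,\Delta}{6(1-\epsilon)^2\kappa\mu\alpha_0k^4}.\tag{9}$$

**(II) Baselines.** In the control phase, sensors 1 and 2 clip their averages to $[-k,k]$ and round them to multiples of $k^{-3}$. They broadcast these $O(\ln k)$ bits by Lemma 11 with amplitude $k^{-3}$. This fails with probability at most $Ce^{-ck}$. Every sensor takes as its next baseline the mean of the two numbers, projected on $\mathcal U$.

A successful control phase makes all baselines agree, whatever happened earlier. So the probability of any failure in epochs $j\in[\sqrt k-1,k]$ is $O(ke^{-c\sqrt k})$. By Chebyshev's inequality, clipping affects the correct averages with probability $O(k^{-6})$. Since $\mathcal U$ is bounded, these events and the rounding add only $o(k^{-4})$ to (9), uniformly in $\theta$.

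**(III) Risk.** In a data phase, the perturbation adds exactly $\alpha_k^2$ to the mean-square error of the baseline. In a control phase, it adds $o(k^{-4})$. Since $i^{2/3}\sim k^4$,
$$\limsup_{i\to\infty}i^{2/3}R(i)\le\alpha_0^2+\frac{\Delta}{6(1-\epsilon)^2\kappa\mu\alpha_0}.$$
Choose $\alpha_0^3=\Delta/(12\kappa\mu)$ and let $\epsilon\to0$. The right side tends to $3\alpha_0^2=(3\Delta/(4\pi\mu))^{2/3}$. ∎

At the optimum, one third of the worst-case mean-square error is introduced deliberately, in order to communicate.

## V. Non-Subtractive Dither

The recursions in [1] use the received symbols without the dither values. In their analysis, this choice affects only a noise variance. Here it changes the optimal exponent.

**Theorem 13.** Suppose $G$ is singular at a point $\theta_0\in\mathcal U$ with no coordinate in $\Delta\mathbb Z$. Delete the dithers from $\Xi_i$ in Definition 1. Over the resulting estimate-exchange algorithms,
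$$0<\inf\ \limsup_{i\to\infty}\ (i\ln i)^{1/2}R(i)<\infty .$$

*Proof. Lower bound.* Inequality (5) still holds, by the last sentence of Lemma 9. For large $t$, every coordinate $\vartheta$ of every point of the segment is at least a fixed distance $\rho>0$ from $\Delta\mathbb Z$.

Let $Q_x$ be the law of $q(x+\nu)$, which is unbiased random rounding of $x$ to its two lattice neighbors. Let
$$Q=(1-1/t)\,Q_\vartheta+Q^*/t,\qquad Q^*(k\Delta)=2^{-|k|}/3 .$$
If $|x-\vartheta|<\rho$, the $\chi^2$ bound gives $D(Q_x\|Q)\le(x-\vartheta)^2/\rho^2+2/t$. Otherwise,
$$D(Q_x\|Q)\le\ln t+C(1+|x|)\le C(x-\vartheta)^2\ln t .$$
Mutual information is at most the mean divergence from any reference law. Take the product of the laws $Q$ over all components sent on active links. The chain rule gives
$$I_{\theta_s}(z^t;\Pi_t\mid\Xi_t)\le C\Big(1+\ln t\sum_{i<t}R(i)\Big).$$
If $R(i)\le V(i\ln i)^{-1/2}$ for large $i$, the sum is at most $(2V+o(1))\sqrt{t/\ln t}$. Then (5) forces $V^2\ge c$.

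*Upper bound.* In the first algorithm of Section IV-A, replace Lemma 11 by pulse-position signaling. Use frames of length $\ell=\lceil\sqrt{T\ln T}\rceil$. To send $w\in\mathbb Z_\ell$ over a link, a sensor adds $(\operatorname{diam}\mathcal U+3\Delta)\mathbf e_1$ to its baseline at the single position $w+U$ modulo $\ell$. Here $U$ is a fresh uniform shift drawn from the seed.

On an active link, the first component received exceeds $\max_{\theta\in\mathcal U}\theta_1+\Delta$ exactly at a pulse. The sender knows whether the link was active, and repeats $w$ in the next frame if it was not.

Forward the $N$ strings along a spanning tree, allotting $\lfloor T/(N^2\ell)\rfloor$ frames to each transmission. By Chernoff's bound, each sensor broadcasts $c(T/\ell)\ln\ell\asymp\sqrt{T\ln T}$ bits, except with probability $Ce^{-cT/\ell}$. By (8), the baseline has mean-square error $O((T\ln T)^{-1/2})$. A given step carries a pulse with probability at most $1/\ell$, which adds the same order. ∎

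## VI. Conclusion

For regular finite and Gaussian models, the marginal Grammian decides how fast estimates can converge when they are the only messages. With subtractive dither, the optimal mean-square exponent is $1$ if the Grammian is everywhere invertible and $2/3$ otherwise. In the correlation model, the network enters the optimal constant only through a minimum cut.

Both exponents are attained by local algorithms. The code that approaches the constant uses exhaustive decoding and the past channel states of the whole network. Whether local algorithms approach the same constant on every graph remains open.

## Appendix A: Proofs of Lemmas 7, 9, and 10

**Proof of Lemma 7.** Given $\nu$, the symbol is equivalent to the family of indicators $\mathbf 1\{X<u\}$, with $u$ ranging over the thresholds. Subadditivity of entropy, followed by averaging over $\nu$, gives the first inequality. If $X$ lies in an interval shorter than $\Delta$, at most one indicator is nonconstant, so equality holds.

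Let $F^{-1}$ be the quantile function, and put $\psi(p)=\ln\frac p{1-p}$. Then
$$H_b(F(u))=\int_0^1\psi(p)\mathbf 1\{F^{-1}(p)>u\}\,dp=-\int_0^1\psi(p)\mathbf 1\{F^{-1}(p)\le u\}\,dp .$$
Integrate the first form over $u\ge0$ and the second over $u<0$. This gives $\kappa_F=\int_0^1\psi F^{-1}$. Since $\int\psi=0$ and $\int\psi^2=\pi^2/3$, Cauchy–Schwarz gives the second inequality. For the last claim, approximate $\psi/\kappa$ in $L^2$ by nondecreasing step functions, then center and normalize them. ∎

**Proof of Lemma 9.** Build each $z(i)$ as in Definition 8, independently of the channel variables. Now let $W,\xi,\xi'$ denote the collections over $i<t$, so that $\xi,\xi'\in\mathbb R^t$. By symmetry, assume $n\in S$. The conditional expectation in the lemma equals that of $\xi^T\xi'$. By Jensen's inequality, we may enlarge the conditioning to $(\Pi_t,\Xi_t,W,\xi)$.

Fix $(W,\Xi_t)$. By induction on time,
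$$\mathbb P(\Pi_t=\omega\mid\xi,\xi')=f_\omega(\xi)f'_\omega(\xi').$$
Here $f_\omega$ is the probability that the sensors in $S$, when fed the symbols that $\omega$ attributes to $S^c$, produce those it attributes to $S$. The factor $f'_\omega$ is defined symmetrically. The factorization also holds when the dithers are not conditioned on, because distinct directed links have independent dithers.

Given $\Pi_t=\omega$, the vectors $\xi$ and $\xi'$ are therefore independent. They have densities, so their covariances $A_\omega,A'_\omega$ are positive definite. Since $\mathbb E(\xi^T\xi')^2=t$,
$$\mathbb E\big[(\mathbb E[\xi^T\xi'\mid\Pi_t,\xi])^2\big]=t-\mathbb E[\xi^TA'_{\Pi_t}\xi]\le t-\mathbb E\operatorname{tr}(A_{\Pi_t}A'_{\Pi_t}).\tag{10}$$

Let $D_\omega$ be the divergence of the conditional law of $(\xi,\xi')$ from the standard Gaussian law. The Gaussian maximum-entropy bound gives
$$2D_\omega\ge\mathbb E\big[\|\xi\|^2+\|\xi'\|^2\mid\omega\big]-2t-\ln\det(A_\omega A'_\omega).$$
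The eigenvalues of $A_\omega A'_\omega$ are positive, so $\ln\det(A_\omega A'_\omega)\le\operatorname{tr}(A_\omega A'_\omega)-t$. Averaging over $\omega$ bounds the right side of (10) by $2I(\xi,\xi';\Pi_t)$. Finally, average over $(W,\Xi_t)$ and use
$$I(\xi,\xi';\Pi_t\mid W,\Xi_t)\le I(W,\xi,\xi';\Pi_t\mid\Xi_t)=I(z^t;\Pi_t\mid\Xi_t).\qquad∎$$

**Proof of Lemma 10.** (a) Write $z=W+\sqrt\eta\,(\xi\mathbf e_j+\xi'\mathbf e_k)$, where $W$ is Gaussian with mean $\bar z_\theta$ and covariance $\Sigma_\theta-\eta(\mathbf e_j\mathbf e_j^T+\mathbf e_k\mathbf e_k^T)$. For smooth, compactly supported $f$, integration by parts gives
$$\mathbb E[\xi\xi'f(z)]=\eta\,\mathbb E[\partial_j\partial_kf(z)]=\eta\int f\,\partial_j\partial_kp_\theta .$$
This identifies $\mathbb E[\xi\xi'\mid z]$.

(b) In type (G),
$$\partial_vp_\theta=-\sum_j(\partial_v\bar z_\theta)_j\,\partial_jp_\theta+\frac12\sum_{j,k}(\partial_v\Sigma_\theta)_{jk}\,\partial_j\partial_kp_\theta .$$
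Freeze the coefficients at $\theta_0$. This changes the score by a centered function of $L^2(p_\theta)$ norm at most $C\|\theta-\theta_0\|$. Because $G(\theta_0)v=0$, the only nonzero frozen coefficients have $j$ and $k$ at different sensors. Apply (a) with $\eta=\min_{\mathcal U}\lambda_{\min}(\Sigma_\theta)$.

In type (F), the array $D=\partial_vp_{\theta_0}$ has all single-sensor marginals equal to zero. Take $w_\theta=(\partial_vp_\theta-D)/p_\theta$, which has the required properties. It remains to decompose $D/p_\theta$.

Call
$$\phi=\mathbf 1_{(x,y)}-\mathbf 1_{(x',y)}-\mathbf 1_{(x,y')}+\mathbf 1_{(x',y')}$$
a *swap* if $x\ne x'$ are letters of one sensor and $y\ne y'$ are configurations of the others. If a function is orthogonal to all swaps, its increments in each coordinate do not depend on the other coordinates. It is then a sum of single-sensor functions, and so is orthogonal to $D$. Hence $D$ is a linear combination of swaps.

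Fix a swap $\phi$, and let $\eta=\min_{\theta,z}p_\theta(z)$. With probability $4\eta$, let $W$ take a special value. In that case, choose $x$ if $\xi>0$ and $x'$ otherwise, and choose $y$ if $\xi'>0$ and $y'$ otherwise. With the remaining probability, let $z=W$ have law proportional to $p_\theta-\eta|\phi|$. Then $z\sim p_\theta$, and
$$\mathbb E[\xi\xi'\mid z]=\frac{2\eta}{\pi}\,\frac{\phi(z)}{p_\theta(z)} .$$
So $\phi/p_\theta$ is a fixed multiple of a hidden function. ∎

## Appendix B: Proofs of Lemmas 11 and 12

**Proof of Lemma 11.** Let $a$ be the smallest positive link probability, and put $\ell=\lceil8\Delta/(a\alpha)\rceil$. Only the first component is used; call its baseline value $\bar x$. To send a bit $w$ over a link, the sender shows $\bar x$ for $\ell$ steps and then $\bar x+\alpha w$ for $\ell$ steps. The receiver decides 0 if all the quantizer cells it observes have a common point, and 1 otherwise.

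A 0 is always decoded correctly. A 1 is decoded correctly if an active step in the first half has a threshold in $(\bar x,\bar x+\alpha/2)$ and an active step in the second half has one in $(\bar x+\alpha/2,\bar x+\alpha)$. So the error probability is at most $2e^{-\ell a\alpha/(2\Delta)}\le2e^{-4}<1/20$. Given the baseline and the bits sent, the errors are independent.

Let $L=\lfloor T/(2\ell N^2)\rfloor$, which has order $T\alpha$. By the Gilbert–Varshamov bound, there is a binary code of length $L$ with at least $2^{L/6}$ words and minimum distance at least $L/4$. By Hoeffding's inequality, nearest-neighbor decoding fails with probability at most $e^{-cL}$. Forward each of the $N$ strings along a spanning tree, one link at a time, and take a union bound over the $N(N-1)$ transmissions. ∎

**Proof of Lemma 12.** The *record* of a sensor before block $j$ consists of its own report, if any, and the symbols it received in the earlier blocks of this phase. For every epoch, block, sensor, and possible record, the seed supplies an independent word of $6k^4$ i.i.d. letters from $F$. In each block, a sensor perturbs its baseline by $\alpha_k$ times the word indexed by its record. This gives the first property.

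Now suppose the baselines agree. Sensor 2 knows the baseline, its own report, the seed, and the past channel states. It simulates the whole phase for each possible report of sensor 1, and selects one that reproduces its own record. Sensor 1 does the same. Since the links are undirected, it suffices to analyze sensor 2.

*Information in one block.* Fix a block $j$ and a set $S$ with $1\in S$ and $2\notin S$. Condition on the true words and the channel states of the block. Let $e^{-\Lambda_j(S)}$ be the probability that fresh independent words at the sensors of $S$ reproduce all symbols sent from $S$ to $S^c$.

The variable $\Lambda_j(S)$ is a sum of $6k^4$ i.i.d. terms. They lie in $[0,C]$, because $F$ has finite support. The mean of one term is the sum, over senders $l\in S$, of the entropy of the symbols sent by $l$ to $S^c$, given the channel state.

All inputs lie in an interval of length $O(\alpha_k)$. A link has a threshold in this interval with probability $O(\alpha_k)$, independently of the other links and of the graph. For each sender, count only the states in which exactly one of its outgoing links has such a threshold. The equality case of Lemma 7 then bounds the mean of one term below by
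$$(1-O(\alpha_k))\sum_{l\in S,\ n\notin S}a_{nl}\frac{\kappa_F\alpha_k}{\Delta}\ \ge\ (1-O(\alpha_k))\frac{\kappa_F\mu\alpha_k}{\Delta}.$$
Let $\mathcal T_j$ be the event that $\Lambda_j(S)\ge\Gamma_k$ for all such $S$. Since $\kappa_F>(1-\epsilon)\kappa$, the multiplicative Chernoff bound gives $\mathbb P(\mathcal T_j^c)\le2^Ne^{-ck^2}$.

*Rejecting a false report.* Fix a false report. Let $S_j$ be the set of sensors whose records before block $j$ differ between the true and the simulated runs. Then $\{1\}=S_1\subseteq S_2\subseteq\cdots$.

In block $j$, the sensors outside $S_j$ use the same words in both runs, while those in $S_j$ use independent words. Hence, conditionally on the earlier blocks,
$$\mathbb P\big(\mathcal T_j,\ 2\notin S_j,\ S_{j+1}=S_j\big)\le e^{-\Gamma_k}.$$
If the false report survives, then $2\notin S_{k+1}$, and $S_j$ grows in fewer than $N$ blocks. There are at most $k^N$ ways to choose $N$ blocks containing those. So the report survives and all $\mathcal T_j$ hold with probability at most $k^Ne^{-(k-N)\Gamma_k}$.

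A union bound over the reports gives a total error probability of at most
$$k2^Ne^{-ck^2}+k^Ne^{-\Gamma_k}\le Ce^{-c'k^2}.\qquad∎$$
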